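# Sharp rates for adaptive Mann-type iterations, and linear convergence of Mann's mean value process in finite-dimensional p-smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study how fast adaptively chosen convex combinations can approach the fixed point of a strongly pseudocontractive, possibly discontinuous, self-map of a bounded convex set. In every Banach space of dimension at least two we determine the worst-case error of the best Mann iteration up to absolute constants. This order is already attained by prescribed step sizes. In $\ell_p^d$, with $1<p<\infty$ and $d\ge5$, no Ishikawa, Noor or multi-step iteration with parameters in $[0,1]$ has a better worst-case order. In contrast, in every finite-dimensional p-smooth space, Mann's mean value process with suitable adaptive weights converges linearly in the number of evaluations of the map. Its exponent depends polynomially on the dimension.*

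**Key words:** *Mann iterations, multi-step iterations, strongly pseudocontractive mappings, modulus of smoothness, lower bounds, linear convergence*

**AMS subject classifications:** Primary 47H06, 47J26; Secondary 46B20, 65J15

## 1. Introduction

A strongly accretive equation $Sx=f$ in a real Banach space $X$ is equivalent to a fixed point problem for the strongly pseudocontractive map $Tx=f+x-Sx$. For such a self-map of a convex set $C$, the standard solver is the Mann iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad 0\le\alpha_n\le1. \tag{1}$$

The iterations of Ishikawa [10], Noor [20], and Rhoades and Şoltuz [21] insert intermediate points. They have the form

$$y_0=x_n,\qquad y_l=(1-\beta_n^l)x_n+\beta_n^lTy_{l-1}\quad(1\le l\le L),\qquad x_{n+1}=y_L, \tag{2}$$

with $0\le\beta_n^l\le1$. Mann's original mean value process [17] generalizes (1) in another direction, since it may use all earlier images:

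$$x_{n+1}\in\operatorname{conv}\{x_0,Tx_0,\dots,Tx_n\}. \tag{3}$$

In uniformly smooth spaces, (1) converges on bounded sets without any continuity of $T$, provided that a fixed point exists and the steps are suitable (see Chidume [5]). The rate $n^{-1/2}$ in Hilbert space goes back to Bruck [2]. For rates in Banach spaces see [14] and the references there.

Kazimierski [13] proposed to adapt the steps $\alpha_n$ to the problem, and proved convergence of such a rule in $p$-smooth spaces. He confined himself to (1), pointing to the equivalence theorems of [21] and to linear examples in which intermediate points do not help. This raises three questions. How much can adaptive steps gain? Is anything lost by discarding (2)? Can some other adaptive choice of convex combinations be essentially faster?

We answer these questions for maps with pseudocontractivity constant $k$ that act on a convex set of diameter at most one and have a fixed point $x^*$.

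- In every Banach space of dimension at least two, with modulus of smoothness $\rho_X$, the worst-case error of the best Mann iteration after $n$ steps has the order
$$\min\Big\{1,\frac{1}{k\,n\,\rho_X^{-1}(1/n)}\Big\}.$$
The lower bound holds even for steps chosen with complete knowledge of $T$ and $x^*$. The upper bound is attained by $\alpha_n=\min\{1,3/(kn)\}$ (Theorem 3.3).

- In $\ell_p^d$, with $1<p<\infty$ and $d\ge5$, no iteration (2) improves this order in $n$, whatever its parameters and however large $L$ is. For $d\ge3m+2$ the same holds for every scheme that obtains $x_{n+1}$ from $x_n$ by convex combinations and $m$ evaluations of $T$ (Theorem 4.3).

- In every $d$-dimensional $p$-smooth space, the weights in (3) can be chosen adaptively so that
$$\|x_n-x^*\|=O\big(e^{-c_pkn/d^3}\big).$$
The rule needs the norm, $k$ and the diameter bound, but no description of $C$ (Theorem 5.5). Here we count evaluations of $T$ and do not estimate the work of finding the weights.

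Lower bounds for arbitrary algorithms, such as those of Nemirovski and Yudin [18], use a dimension that grows with $n$. Lower bounds for Mann iterations of nonexpansive maps are given in [6], and for prescribed step sizes in gradient descent in [11]. Our examples have fixed dimension, and they are fixed before the parameters are chosen. They are related to the zigzagging of the Frank–Wolfe method [3]. Blanchard [1] proved a different kind of trade-off between memory and speed for feasibility problems.

Linear rates in finite dimension are known for methods that may evaluate a contraction anywhere in a known domain. See [22] for the Euclidean norm, [4] for $\ell_\infty^d$, and [9] for $\ell_p^d$. Polynomial-time methods for $\ell_p^d$ with $p<\infty$ are given in [7, 23]. From [4, 9] we take the idea of discarding candidate solutions at a point found by a topological argument. The additional difficulty in (3) is that such a point need not lie in the convex hull of the known images. This hull has to be enlarged at a linear rate as well.

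Section 2 fixes the notation. Sections 3, 4 and 5 prove the three results in turn.

## 2. Preliminaries

A *norming functional* of $x\ne0$ is an $f\in X^*$ with $\|f\|=1$ and $f(x)=\|x\|$. The duality mapping $J_p(x)$ consists of the functionals $\|x\|^{p-1}f$ with $f$ norming, and $J_p(0)=0$. The closed unit ball is denoted by $B$.

**Definition 2.1.** *Let $0<k\le1$. A map $T:C\to C$ is* strongly pseudocontractive *with constant $k$ if for all $x\ne y$ in $C$ some norming functional $f$ of $x-y$ satisfies*
$$f(Tx-Ty)\le(1-k)\|x-y\|.$$
*A map $A$ is* accretive *if for all $x\neq y$ in its domain some such $f$ satisfies $f(Ax-Ay)\ge0$.*

*A* problem with constant $k$ *is a triple $(C,T,x_0)$. Here $C\subset X$ is closed and convex with $\operatorname{diam}C\le1$, the point $x_0$ lies in $C$, and $T:C\to C$ is strongly pseudocontractive with constant $k$ and has a fixed point $x^*$.*

For every $x\ne x^*$ in $C$, some norming functional $f$ of $x-x^*$ then satisfies
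$$f(x-Tx)\ge k\|x-x^*\|. \tag{4}$$
In particular, the fixed point is unique.

**Definition 2.2.** *The* modulus of smoothness *of $X$ is*
$$\rho(\tau)=\rho_X(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le\tau\}.$$
*For $1<p\le2$, the space is* $p$-smooth *with constant $G$ if*
$$\|x+h\|^p\le\|x\|^p+p\langle J_px,h\rangle+G\|h\|^p\qquad(x,h\in X).$$

**Remark 2.3.** The function $\rho$ is convex. If $\dim X\ge2$, then
$$\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau. \tag{5}$$
In $\ell_p^d$ with $d\ge2$, and in $\ell_p$ and $L_p$, it has the order $\tau^{\min\{p,2\}}$ near zero for $1<p<\infty$. See [16, Section 1.e].

In a $p$-smooth space we have $G\ge1$, the map $J_p$ is single-valued, and
$$\|J_px-J_py\|\le2G\|x-y\|^{p-1}. \tag{6}$$
Indeed, estimate $\|y+h\|^p$ from below by convexity at $y$ and from above by smoothness at $x$. This gives $p\langle J_py-J_px,h\rangle\le G\|y-x+h\|^p$. Now take $\|h\|=\|x-y\|$ and use $2^p\le2p$.

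**Definition 2.4.** *A sequence $(x_n)$ is an* iteration of width $m$ *if each step passes through finitely many points $y_0=x_n,y_1,\dots,y_L=x_{n+1}$, where every $y_l$ is a convex combination of $x_n$ and at most $m$ of the images $Ty_0,\dots,Ty_{l-1}$.*

Neither $L$ nor the way of choosing the coefficients is restricted. The iterations (1) and (2) have width one. A scheme that computes $x_{n+1}$ from $x_n$ by convex combinations and $m$ evaluations of $T$ has width $m$.

## 3. Mann iterations in arbitrary Banach spaces

Let $\dim X\ge2$. For $n\ge1$ define $\tau_n$ by $\rho(\tau_n)=1/n$, and put
$$E_n(X,k)=\sup_{(C,T,x_0)}\ \inf_{\alpha_0,\dots,\alpha_{n-1}\in[0,1]}\|x_n-x^*\|.$$
The supremum runs over all problems with constant $k$, and $x_n$ is given by (1). Since the infimum is taken after the problem is fixed, a lower bound for $E_n$ applies to every adaptive rule, including Algorithm 4.1 of [13].

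We first find a plane in which the unit sphere bends on both sides of a point.

**Lemma 3.1.** *For $0<\tau\le1/9$ there are unit vectors $u,v$ and a norming functional $f$ of $u$ such that $f(v)=0$ and*
$$\|u\pm8\tau v\|\ge1+\tfrac12\rho(\tau).$$

**Proof.** Choose $x,y$ with $\|x\|=1$ and $\|y\|\le1$ such that $\psi(t)=\|x+ty\|$ satisfies
$$\rho':=\tfrac12(\psi(\tau)+\psi(-\tau))-1\ge\tfrac34\rho(\tau).$$
Let $c=(\psi(\tau)-\psi(-\tau))/(2\tau)$, so that $|c|\le1$. The convex function $\psi(t)-ct$ equals $1+\rho'$ at $\pm\tau$ and $1$ at $0$. It therefore has a minimizer $t_0\in(-\tau,\tau)$. Since $c\in\partial\psi(t_0)$, some norming functional $f$ of $x+t_0y$ has $f(y)=c$.

Put $u=(x+t_0y)/\psi(t_0)$ and $w_\pm=x\pm\tau y$. Then
$$w_\pm=f(w_\pm)u+(\pm\tau-t_0)(y-cu),\qquad \|w_\pm\|-f(w_\pm)\ge\rho',\qquad \tfrac12\le f(w_\pm)\le\tfrac32.$$
In particular, $y-cu\ne0$. Let $v=(y-cu)/\|y-cu\|$, so that $f(v)=0$.

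Dividing by $f(w_\pm)$ and using $\|y-cu\|\le2$, we obtain $\|u\pm t_\pm v\|\ge1+\frac23\rho'$ for some $0<t_\pm\le8\tau$. The convex function $t\mapsto\|u+tv\|$ is minimal at $0$, and the claim follows. □

**Lemma 3.2.** *Suppose that a norming functional of $w$ vanishes at $h\ne0$. If $z=aw+bh$ with $b>0$, then $g(h)\ge0$ for every norming functional $g$ of $z$.*

**Proof.** The hypothesis gives $\|z\|\ge|a|\|w\|$. Hence $b\,g(h)=\|z\|-a\,g(w)\ge0$. □

**Theorem 3.3.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $0<k\le1$. For all $n\ge1$,*
$$10^{-4}\min\Big\{1,\frac1{kn\tau_n}\Big\}\le E_n(X,k)\le\min\Big\{1,\frac6{kn\tau_n}\Big\}.$$
*The upper bound holds for the steps $\alpha_0=1$ and $\alpha_j=\min\{1,3/(kj)\}$, $j\geq1$. The lower bound holds already for two-dimensional sets $C$.*

**Proof.** *Upper bound.* This part is a recursion of the classical type. Put $\Delta_n=\|x_n-x^*\|$ and $r_n=6/(kn\tau_n)$. We have $\Delta_n\le1$ and $\|x_n-Tx_n\|\le1$. If $\Delta_n>0$, the definition of $\rho$ and (4) give
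$$\begin{aligned}\Delta_{n+1}&\le2\Delta_n\big(1+\rho(\alpha_n/\Delta_n)\big)-\|x_n-x^*+\alpha_n(x_n-Tx_n)\|\\&\le\Delta_n\big(1-k\alpha_n+2\rho(\alpha_n/\Delta_n)\big).\end{aligned}\tag{7}$$

We show $\Delta_n\le r_n$ by induction. By (5), $n\tau_n\le\sqrt{2n+1}$, so $r_1>1$. In the induction step we may assume $r_{n+1}<1$. Then $k\sqrt{2n+3}>6$, which implies
$$n\ge17,\qquad \tau_n\le\tfrac12,\qquad \alpha_n=\frac3{kn}=\frac{r_n\tau_n}2.$$
If $\Delta_n\le r_n/2$, then $\Delta_{n+1}\le\Delta_n+\alpha_n\le\frac34r_n$. Otherwise $\alpha_n/\Delta_n\le\tau_n$, and (7) gives $\Delta_{n+1}\le(1-1/n)r_n$. In both cases $\Delta_{n+1}\le\frac n{n+1}r_n\le r_{n+1}$.

*Construction of a hard problem.* Put
$$\tau=\min\{\tau_n,\tfrac19\},\qquad\theta=8\tau,\qquad\sigma=\frac{\rho(\tau)}{16\tau}.$$
By (5) we have $9\rho(1/9)\ge1/19$ and $n\tau_n\ge1$. Therefore
$$\rho(\tau)\le\frac1n,\qquad\frac1{304\,n\tau_n}\le\sigma\le\frac1{16}. \tag{8}$$

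Take $u,v,f$ from Lemma 3.1, and let $f_\pm$ be norming functionals of $u\pm\theta v$. Then $0<1-\theta\le f_\pm(u)\le1$ and $\pm f_\pm(v)\ge\sigma$. Hence there are $c_\pm\in(0,1]$ such that $f_\pm$ vanishes at
$$h_\pm=\pm c_\pm v-\sigma u.$$

For $x=su+tv\ne0$ let $\chi(x)=1$ if $t\ge0$ and $\chi(x)=-1$ if $t<0$. Put $\chi(0)=0$, and define
$$Ax=\chi(x)v+\mathbf 1_{\{t>\theta s\}}h_++\mathbf 1_{\{-t>\theta s\}}h_-.$$

We check that $A$ is accretive. Let $x-y=au+bv\ne0$. If $b\ne0$, let $g$ be any norming functional of $x-y$. If $b=0$, take $g=\operatorname{sgn}(a)f$. Then $(\chi(x)-\chi(y))g(v)\ge0$, by Lemma 3.2 in the first case and because $g(v)=0$ in the second.

The linear form $\pm t-\theta s$ vanishes at $u\pm\theta v$ and is positive at $h_\pm$. So if the corresponding indicator is $1$ at $x$ and $0$ at $y$, then $x-y=a'(u\pm\theta v)+b'h_\pm$ with $b'>0$. Lemma 3.2 gives $g(h_\pm)\ge0$. The opposite case is symmetric. Thus $g(Ax-Ay)\ge0$.

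Now let
$$\mu=\frac k{\sigma+4k},\qquad \ell=\frac{\mu\sigma}k,\qquad T=(1-k)I-\mu A,$$
$$C=\{su+tv:\ 0\le s\le \ell,\ |t|\le2\mu\},\qquad x_0=\ell u.$$
We have $\operatorname{diam}C\le \ell+4\mu=1$ and $T0=0$. On $C$ at most one indicator is nonzero. Hence the $u$-coordinate of $Tx$ lies between $0$ and $(1-k)\ell+\mu\sigma=\ell$. Its $v$-coordinate is $(1-k)t-\chi(x)\mu c$ with $1\le c\le2$, which lies in $[-2\mu,2\mu]$. So $(C,T,x_0)$ is a problem with constant $k$ and $x^*=0$.

*Lower bound.* Consider the potential $\Pi(su+tv)=s+\frac\sigma3|t|$. Let $x=su+tv\in C\setminus\{0\}$, and let $x'=(1-\alpha)x+\alpha Tx=s'u+t'v$.

If $|t|>\theta s$, then
$$s'=(1-\alpha k)s+\alpha\mu\sigma,\qquad|t'|\ge(1-\alpha k)|t|-2\alpha\mu.$$
If $|t|\le\theta s$, then
$$s'=(1-\alpha k)s,\qquad|t'|\ge\alpha\mu-(1-\alpha k)|t|,\qquad\tfrac{2\sigma}3|t|\le\tfrac13\rho(\tau)\Pi(x).$$
Since $\mu\sigma=k\ell$, both cases give
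$$\Pi(x')\ge(1-\alpha k)\big(1-\tfrac13\rho(\tau)\big)\Pi(x)+\alpha k\,\ell/3.$$

By induction, $\Pi(x_j)\ge(1-\frac13\rho(\tau))^j\ell/3$ for every choice of steps. In particular, no iterate is $0$. By (8), $\Pi(x_n)\ge2\ell/9$.

Finally, $s=f(x)\le\|x\|$ and $|t|\le2\|x\|$, so $\Pi(x)\le\frac{25}{24}\|x\|$. Therefore
$$\|x_n\|\ge\frac \ell5=\frac{\sigma}{5(\sigma+4k)}\ge\frac1{25}\min\Big\{1,\frac\sigma k\Big\},$$
and (8) completes the proof. □

For $\ell_p$ and $L_p$ with $1<p<\infty$ and fixed $k$, the optimal order is thus $n^{-(1-1/r)}$, where $r=\min\{p,2\}$.

On the whole space one may also use steps larger than one, as in Algorithm 3.1 of [13]. In the Euclidean plane this does not improve the order either.

**Proposition 3.4.** *For every $n\ge1$ there is a continuous map $S$ of the Euclidean plane such that $S-I$ is accretive, $S0=0$ and $|Sx|\le1+\sqrt2|x|$, with the following property. If $|x_0|=1$ and $x_{j+1}=x_j-\alpha_jSx_j$ with arbitrary real $\alpha_j$, then $|x_n|\ge1/(4\sqrt n)$.*

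**Proof.** Identify the plane with $\mathbb C$. Put $r=n^{-1/2}$ and $s=|x|$. Let $Sx=(1+i)x+Ax$, where
$$Ax=\frac{ix}r\quad(s\le r),\qquad Ax=\frac{(\sqrt{s^2-r^2}+ir)x}{s^2}\quad(s\ge r).$$
The map $A$ is continuous and $|A|\le1$.

For $s<r$ its derivative is skew. For $s>r$ put $a(s)=\sqrt{1-r^2/s^2}$. In the polar frame, the symmetric part of the derivative has diagonal entries $a'$ and $a/s$, and off-diagonal entry $-r/s^2$. It is positive semidefinite because $aa'/s=r^2/s^4$. Integration along segments shows that $A$ is accretive.

For $s\ge r$, the line $x+\mathbb R\,Sx$ has distance at least $(s^2+r)/(1+\sqrt2s)\ge r/2$ from $0$. For $0<s\le r$ its distance is at least $s/\sqrt{1+r^2}$. Hence
$$|x_n|\ge\frac r2(1+r^2)^{-n/2}\ge\frac1{4\sqrt n}.\qquad□$$

## 4. Multi-step iterations in $\ell_p^d$

In the proof of Theorem 3.3, every image taken outside a thin cone carries a drift away from the solution. In the plane, an intermediate point can always be placed inside this cone. We now use a cone with more transversal directions, so that it can be reached only from special positions. As in [18], the construction is built on the maximum of the coordinates.

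Let $1<p<\infty$, $m\ge1$, $D=3m+1$, and $X=\ell_p^d$ with $d\ge D+1$. We write $x(0),\dots,x(d-1)$ for the coordinates and $e_0,\dots,e_{d-1}$ for the unit vectors. In this section the index $i$ runs through $1,\dots,D$. The map $J_p$ acts coordinatewise by $\phi(t)=|t|^{p-1}\operatorname{sgn}t$.

Let $i(x)$ be the first index that maximizes $x(i)$. For $\lambda\in\mathbb R$ put
$$U_\lambda x=\begin{cases}e_{i(x)}-\phi(\lambda)e_0&\text{if }\max_ix(i)>\lambda x(0),\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *The map $U_\lambda$ is accretive. It remains so if its value at $0$ is replaced by a convex combination of the vectors $e_i-\phi(\lambda)e_0$.*

**Proof.** Put $t_i(x)=x(i)-\lambda x(0)$ and $w_i=e_i-\phi(\lambda)e_0$. Add an index $*$ with $t_*=0$ and $w_*=0$. Then $U_\lambda x=w_j$ for an index $j$ that maximizes $t_j(x)$.

Let $j$ and $j'$ be any maximizing indices for $x$ and $y$, and let $h=x-y$. Then $t_j(h)\ge t_{j'}(h)$. For every index $l$, including $*$,
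$$\langle J_ph,w_l\rangle=\phi\big(t_l(h)+\lambda h(0)\big)-\phi\big(\lambda h(0)\big).$$
Since $\phi$ increases, $\langle J_ph,w_j-w_{j'}\rangle\ge0$. At $0$ every index is maximizing, which gives the second claim. □

Let $r=\min\{p,2\}$. Put $a=0$ if $p\le2$ and $a=1$ if $p>2$, and let $b=\sum_i(e_i-ae_0)$. Given a positive measure $\nu$ on $(0,1]$ of mass $2^{-p-3}$, define $T0=0$ and
$$Tx=b-D\,U_ax-\int\big(U_{a+\tau}x-U_{a-\tau}(-x)\big)\,d\nu(\tau)\qquad(x\ne0). \tag{9}$$
The value $T0=0$ corresponds to replacing $U_a0$ by $b/D$. By Lemma 4.1, $-T$ is accretive. Hence $T$ is strongly pseudocontractive with constant $1$. Moreover, $\|Tx\|\le4D+1$ for all $x$. The definition also shows:

**(P)** If $x\ne0$, then $(Tx)(i)\ge-D$ for all $i$. At most one of these $D$ coordinates is smaller than $1$, and at most one is larger than $1$.

We measure the drift by the functional $\sigma(x)=x(0)+a\sum_ix(i)$. It satisfies $\sigma(b)=0$ and $\sigma(e_i-\phi(\lambda)e_0)=a-\phi(\lambda)$. For $0<\tau\le1$, both $\phi(a+\tau)-a$ and $a-\phi(a-\tau)$ lie between $\tau^{r-1}$ and $2^p\tau^{r-1}$. Therefore
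$$0\le\sigma(Tx)\le\Gamma:=2^{p+1}\int\tau^{r-1}d\nu(\tau)\le\tfrac14. \tag{10}$$

For $0<\theta\le1$ define the cone
$$W_\theta=\{x:\ |x(i)-ax(0)|\le\theta|x(0)|\text{ for all }i\}.$$
Outside this cone, one of the two terms under the integral in (9) is nonzero for all $\tau\le\theta$. Thus
$$\sigma(Tx)\ge\gamma:=\int_{(0,\theta]}\tau^{r-1}d\nu(\tau)\qquad(x\notin W_\theta). \tag{11}$$
Inside the cone,
$$|\sigma(x)|\ge(1+aD-aD\theta)|x(0)|\ge|x(0)|\qquad(x\in W_\theta). \tag{12}$$

**Lemma 4.2.** *Suppose that $\gamma>0$ and $8n(D+1)\theta\Gamma\le1$. Then every iteration of width $m$ for the map (9) with $x_0=b$ satisfies*
$$\|x_n\|\ge\frac\gamma{2(D+1)(D+2)}.$$

**Proof.** By (P) and (10), every point $y$ formed by the iteration satisfies $y(i)\ge-D$ and $0\le\sigma(y)\le\Gamma$.

Let $M_+(x)$ and $M_-(x)$ be the $(m+1)$-th largest and the $(m+1)$-th smallest of the numbers $x(1),\dots,x(D)$. Put
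$$\beta=\frac\gamma{D+1},\qquad\omega=4(D+1)\theta\Gamma,\qquad\Pi=\sigma+\beta M_+.$$
Then $\Pi(b)=\beta$ and $\Pi(0)=0$.

Consider a step that starts at $x$. A point formed in this step is
$$y=(1-\alpha)x+\sum_l\lambda_lTy_l,\qquad\alpha=\sum_l\lambda_l\le1,$$
with at most $m$ terms in the sum. Assume that all earlier points of the step are nonzero, so that (P) applies to their images. We claim that
$$\Pi(y)\ge(1-\alpha)\Pi(x)+\alpha\beta-\beta\omega. \tag{13}$$

Suppose first that none of the $y_l$ in the sum lies in $W_\theta$. By (11) and (P),
$$\sigma(y)\ge(1-\alpha)\sigma(x)+\alpha\gamma,\qquad M_+(y)\ge(1-\alpha)M_+(x)-\alpha D.$$
Since $\gamma-\beta D=\beta$, this gives (13).

Suppose now that one of them, say $y'$, lies in $W_\theta$. By (12), $|y'(0)|\le\Gamma$. So the numbers $y'(i)$ lie in an interval of length $2\theta\Gamma$, and they are at most $2\Gamma\le1/2$.

The point $y'$ is itself a convex combination of $x$ and at most $m$ images. Let $1-\alpha'$ be the weight of $x$ in it, and put $\xi(i)=(1-\alpha')x(i)+\alpha'$. By (P), each of the inequalities $\xi(i)>y'(i)$ and $\xi(i)<y'(i)$ holds for at most $m$ indices. Hence
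$$(1-\alpha')\big(M_+(x)-M_-(x)\big)\le\max_iy'(i)-\min_iy'(i)\le2\theta\Gamma.$$
For an index with $\xi(i)\le y'(i)$ we also have
$$1-(1-\alpha')(D+1)\le\xi(i)\le\tfrac12.$$
So $1-\alpha'\ge1/(2(D+1))$, and therefore $M_+(x)-M_-(x)\le\omega$.

By (P), $y(i)\ge(1-\alpha)x(i)+\alpha$ for all but $m$ indices. Also $x(i)\ge M_-(x)$ for all but $m$ indices. At least $D-2m=m+1$ indices satisfy both inequalities. Thus
$$M_+(y)\ge(1-\alpha)M_-(x)+\alpha\ge(1-\alpha)M_+(x)+\alpha-\omega.$$
Together with $\sigma(y)\ge(1-\alpha)\sigma(x)$, this proves (13).

We now argue by induction over all points in the order of their formation. By (13), every point formed in the step from $x_j$ to $x_{j+1}$, with $j<n$, satisfies
$$\Pi\ge\beta\big(1-(j+1)\omega\big)\ge\beta/2.$$
In particular it is nonzero, so the induction continues. The lemma follows from $\Pi(x_n)\le(D+2)\|x_n\|$. □

**Theorem 4.3.** *Let $1<p<\infty$, $r=\min\{p,2\}$, $m\ge1$ and $d\ge3m+2$. There is a constant $c=c(p,m)>0$ such that the following statements hold in $\ell_p^d$.*

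*(a) For every $n\ge1$ there is a problem with constant $1$ on which every iteration of width $m$ satisfies*
$$\|x_n-x^*\|\ge c\,n^{-(1-1/r)}.$$

*(b) There is a single problem with constant $1$ on which every iteration of width $m$ satisfies $\|x_n-x^*\|\ge c\,n^{-r}$ for all $n\ge1$.*

*In both cases $T$ is the restriction of a strongly pseudocontractive map on the whole space with bounded range.*

**Proof.** For (a), put $\theta=(2n(D+1))^{-1/r}$ and concentrate $\nu$ at $\theta$. Then $\Gamma=\theta^{r-1}/4$ and $\gamma=2^{-p-3}\theta^{r-1}$, so Lemma 4.2 gives the stated order.

For (b), let $\nu$ be $2^{-p-3}$ times Lebesgue measure. For each $n$ apply Lemma 4.2 with $\theta=1/(2n(D+1))$. Here $\gamma=2^{-p-3}\theta^r/r$.

In both cases, restrict $T$ to the ball of radius $4D+1$, which contains $b$, and rescale to diameter one. □

**Corollary 4.4.** *Let $1<p<\infty$ and $d\ge5$, and fix $k\in(0,1]$. On the problems with constant $k$ in $\ell_p^d$, no iteration of the form (2) has a better worst-case order in $n$ than the Mann iteration with the prescribed steps of Theorem 3.3. On some problem none of them converges linearly.*

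**Proof.** A problem with constant $1$ is also a problem with constant $k$. Take $m=1$ in Theorem 4.3 and compare with Theorem 3.3. □

## 5. Adaptive mean value iterations on convex subsets

Let $X$ be a $d$-dimensional $p$-smooth space with constant $G$, and put $q=p/(p-1)$. Let $(C,T,x_0)$ be a problem with constant $k$.

The method keeps a finite set $Z$ of candidates for $x^*$ and the convex hull of the known images. Each evaluation will either remove a substantial part of $Z$ or enlarge the hull substantially.

We first show that (4) is stable under small perturbations. For $0<t\le1$ put
$$\omega(t)=\Big(\frac{kt^p}{20G}\Big)^{1/(p-1)}\le\frac t{20}.$$

**Lemma 5.1.** *Let $\eta=\omega(t)$, and let $x'\in C$ satisfy $\|x'-x^*\|>t$. If $\|x-x'\|\le\eta$ and $\|z-x^*\|\le\eta$, then*
$$\langle J_p(x-z),x-Tx'\rangle>\tfrac k2\big(\|x-z\|^p+\eta^p\big).$$

**Proof.** Let $\Delta=\|x'-x^*\|\le1$. Then $\|x-z\|\le1.1\Delta$, so the right-hand side is at most $0.63\,k\Delta^p$. By (4), (6) and $\|x'-Tx'\|\le1$, the left-hand side is at least
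$$k\Delta^p-2G(2\eta)^{p-1}-1.1\eta\ge k\Delta^p-6G\eta^{p-1}\ge0.7\,k\Delta^p.\qquad□$$

Next we measure the size of the hull. For a convex body $K$ and $x\in\operatorname{int}K$, consider the polar body
$$(K-x)^\circ=\{w\in X^*:\ \langle w,y-x\rangle\le1\text{ for all }y\in K\}.$$
Let $c_K(x)$ be its centroid. Let $V_K(x)$ be its volume, normalized so that the unit ball of $X^*$ has volume one. The function $\log V_K$ is the universal barrier of Nesterov and Nemirovskii [19], up to constants.

In Euclidean coordinates, with support function $h_K$,
$$V_K(x)=\text{const}\cdot\int_{S^{d-1}}\big(h_K(\vartheta)-\langle\vartheta,x\rangle\big)^{-d}d\vartheta.$$
Thus $V_K$ is smooth, and differentiation gives
$$\nabla\log V_K=(d+1)c_K. \tag{14}$$
The function $V_K^{-1/d}$ is concave, since it is a multiple of a power mean, with negative exponent, of positive affine functions. The polar body contains a ball of radius $1/\operatorname{diam}K$ and a functional of norm $1/\operatorname{dist}(x,\partial K)$. Hence $V_K$ tends to infinity at $\partial K$.

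Fix $\eta>0$, and put
$$\psi(x,z)=\|x-z\|^p+\eta^p,\qquad\kappa=\frac k{4(d+1)},\qquad\lambda=\frac\kappa4\le\frac1{32}.$$
For a finite set $Z$ and a vector $g$, define
$$\Psi_Z(x)=\sum_{z\in Z}\psi(x,z),\qquad F_{K,Z}=\Psi_Z\,V_K^{\kappa},$$
$$Z^-(x,g)=\big\{z\in Z:\ \langle J_p(x-z),g\rangle\le\tfrac k2\psi(x,z)\big\}.$$
The function $\log F_{K,Z}$ is modelled on Karmarkar's potential [12]. If $Z\ne\emptyset$, then $F_{K,Z}$ has a positive minimum on $\operatorname{int}K$. The following lemma selects the next point.

**Lemma 5.2.** *Let $K$ be a convex body and $Z$ a finite nonempty set. There is an $x\in\operatorname{int}K$ with*
$$(1-\lambda)F_{K,Z}(x)\le\min F_{K,Z} \tag{15}$$
*such that every $g\in X$ satisfies at least one of the inequalities*
$$\text{(a)}\quad\Psi_{Z^-(x,g)}(x)\ge\frac\lambda{d+1}\Psi_Z(x),\qquad\qquad\text{(b)}\quad\langle c_K(x),g\rangle\le-1.$$

**Proof.** Let $\bar x$ minimize $F=F_{K,Z}$, and put
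$$U=\{x\in\operatorname{int}K:\ (1-\lambda)F(x)<F(\bar x)\}.$$
This is an open neighbourhood of $\bar x$ whose closure is compact in $\operatorname{int}K$. Call $g$ *bad at $x$* if both (a) and (b) fail. If the lemma is false, then every $x\in\overline U$ has a bad vector.

For $\tilde x$ near $x$ we have $Z^-(\tilde x,g)\subset Z^-(x,g)$. So a vector that is bad at $x$ is also bad near $x$. A partition of unity now gives a continuous map $g:\overline U\to X$ such that each $g(x)$ is a convex combination of vectors that are bad at $x$.

Fix $x\in\overline U$. By Carathéodory's theorem, $g(x)$ is a convex combination of $d+1$ such vectors $g_0,\dots,g_d$. Let $Z'=Z\setminus\bigcup_jZ^-(x,g_j)$. Then
$$\Psi_{Z'}(x)>(1-\lambda)\Psi_Z(x), \tag{16}$$
and
$$\langle\nabla\Psi_{Z'}(x),g(x)\rangle>\frac{pk}2\Psi_{Z'}(x),\qquad\langle c_K(x),g(x)\rangle>-1.$$
By (14), the function $\tilde F=F_{K,Z'}$ therefore satisfies
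$$\langle\nabla\log \tilde F(x),g(x)\rangle>\frac k2-\kappa(d+1)>0. \tag{17}$$

In particular, $g$ has no zero in $\overline U$. The map $x\mapsto x-\bar x$ has Brouwer degree one on $U$. Hence the linear homotopy between this map and $g$ vanishes at some $x\in\partial U$. At this point $g(x)=t(\bar x-x)$ with $t>0$.

Take $Z'$ and $\tilde F$ for this $x$. The function
$$y\mapsto\Psi_{Z'}(y)-\tilde F(x)V_K(y)^{-\kappa}$$
is convex, because $d\kappa\le1$. It vanishes at $x$, and by (17) it has a positive derivative there in the direction $\bar x-x$. So it is positive at $\bar x$, that is, $\tilde F(\bar x)>\tilde F(x)$. With (16) we obtain
$$F(\bar x)\ge \tilde F(\bar x)>\tilde F(x)>(1-\lambda)F(x)=F(\bar x),$$
a contradiction. □

The following algorithm reduces a known error bound $R$ to $\varepsilon$.

**Algorithm 5.3 [Adaptive mean value iteration, one run].** *The input is $u\in C$ and $0<\varepsilon\le R\le1$ with $\|u-x^*\|\le R$.*

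$(S_0)$ *Set*
$$\delta=\omega(\varepsilon/5),\qquad\eta=\omega(\delta),\qquad N=\big\lceil408(d+1)^3k^{-1}\log(3/\eta)\big\rceil.$$
*Choose an $\eta$-net $Z\subset u+RB$ of this ball with $|Z|\le(3/\eta)^d$. Set $H=\{u\}$ and $Q=\emptyset$.*

$(S_1)$ *Choose $x$ by Lemma 5.2 for $K=H+\eta B$ and $Z$. Choose $x'\in H$ with $\|x-x'\|\le\eta$. Add $x'$ to $Q$ and compute $y=Tx'$.*

$(S_2)$ *Replace $Z$ by $Z\setminus Z^-(x,x-y)$ and $H$ by $\operatorname{conv}(H\cup\{y\})$. If $Z\ne\emptyset$ and fewer than $N$ passes have been made, return to $(S_1)$.*

$(S_3)$ *While $Q$ contains points $a,b$ with $\|a-b\|>\varepsilon/2$, evaluate $T$ at $w=(a+b)/2$. Remove $b$ from $Q$ if $\langle J_p(b-a),w-Tw\rangle>0$, and remove $a$ otherwise.*

$(S_4)$ *Return any point of $Q$.*

**Lemma 5.4.** *Algorithm 5.3 returns a point within distance $\varepsilon$ of $x^*$. It uses at most*
$$1636\,q^2(d+1)^3k^{-1}\log\frac{100G}{k\varepsilon}$$
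*evaluations of $T$, all at points within distance $9R$ of $x^*$.*

**Proof.** *Location of the points.* Suppose that $\|x-u\|>7R$ in $(S_1)$, and let $\tilde x=(x+u)/2$. For all $z\in Z$,
$$\|\tilde x-z\|\le\tfrac34\|x-z\|,\qquad\|x-z\|\ge6R\ge120\eta.$$
Hence $\Psi_Z(\tilde x)\le0.76\,\Psi_Z(x)$. Since $K-\tilde x\supset\frac12(K-x)$, we also have $V_K(\tilde x)\le2^dV_K(x)$. Therefore
$$F_{K,Z}(\tilde x)\le0.76\cdot2^{1/4}F_{K,Z}(x)<(1-\lambda)F_{K,Z}(x),$$
which contradicts (15). So $\|x'-x^*\|\le9R$. The midpoints in $(S_3)$ obey the same bound.

*Some point of $Q$ is close to $x^*$.* Suppose that every $x'$ chosen in $(S_1)$ has $\|x'-x^*\|>\delta$. By Lemma 5.1, a point of the net within distance $\eta$ of $x^*$ is never removed. Thus $N$ passes are made, and $Z$ stays nonempty. In each pass, $g=x-y$ satisfies (a) or (b) of Lemma 5.2. We count the two kinds of passes, writing $\Lambda=\log(3/\eta)$.

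For (b) we use $\Xi=\min F_{K,Z}$. It never increases, since $K$ grows and $Z$ shrinks. Initially
$$\Xi\le F_{K,Z}(u)\le2(3/\eta)^d\eta^{-1}.$$
Since $\operatorname{diam}K\le2$, we always have $\Xi\ge\eta^p2^{-d\kappa}\ge\eta^2/2$.

If (b) holds, the half-space $\{w:\langle w,y-x\rangle\ge1\}$ contains the centroid of $(K-x)^\circ$. By Grünbaum's theorem [8], a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. The new body $K$ contains $y$, so its polar with respect to $x$ misses the interior of this half-space. Hence $V_K(x)$ is multiplied by at most $1-1/e$. By (15), $\Xi$ is multiplied by at most
$$(1-1/e)^\kappa(1-\lambda)^{-1}\le e^{-\kappa/6}.$$
The number of passes of kind (b) is therefore at most
$$6\kappa^{-1}(d+3)\Lambda\le24(d+1)^3k^{-1}\Lambda.$$

For (a) we use $|Z|\,\Theta$, where $\Theta=\sum_{z\in Z}\Psi_Z(z)$. This quantity never increases, and it lies between $\eta^2$ and $5(3/\eta)^{3d}$. The inequality $\psi(x,z)\le2\psi(x,z')+2\psi(z',z)$, valid for any three points, gives
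$$|Z|\psi(x,z)\le2\Psi_Z(x)+2\Psi_Z(z),\qquad\Theta\le4|Z|\Psi_Z(x).$$
We obtain a sensitivity bound of the kind used in [15]:
$$\frac{\psi(x,z)}{\Psi_Z(x)}\le\frac2{|Z|}+\frac{8\Psi_Z(z)}\Theta.$$

Let $Z^-$ be the removed set, and put
$$s_1=\frac{|Z^-|}{|Z|},\qquad s_2=\frac1\Theta\sum_{z\in Z^-}\Psi_Z(z).$$
If (a) holds, summation over $Z^-$ gives $2s_1+8s_2\ge\lambda/(d+1)$. Thus $|Z|\,\Theta$ is multiplied by at most
$$(1-s_1)(1-s_2)\le e^{-\lambda/(8(d+1))}.$$
The number of passes of kind (a) is therefore at most
$$8(d+1)\lambda^{-1}(3d+2)\Lambda<384(d+1)^3k^{-1}\Lambda.$$

The two counts add up to less than $N$, a contradiction. Hence, when $(S_3)$ begins, $Q$ contains a point $x^\circ$ with $\|x^\circ-x^*\|\le\delta$.

*This point survives $(S_3)$.* If $x^\circ\in\{a,b\}$, then $\|w-x^*\|>\varepsilon/4-\delta>\varepsilon/5$. Lemma 5.1 with $t=\varepsilon/5$ gives
$$\langle J_p(w-x^\circ),w-Tw\rangle>0.$$
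So the other point of the pair is removed. The returned point is therefore within $\varepsilon/2+\delta\le\varepsilon$ of $x^*$.

*Number of evaluations.* There are at most $2N\le818(d+1)^3k^{-1}\Lambda$ evaluations. Applying $\log(1/\omega(t))\le q\log(20G/(kt))$ twice gives $\Lambda\le2q^2\log(100G/(k\varepsilon))$. □

Now put $A=100G/k$ and $R_j=A^{1-2^j}$, so that $R_0=1$. For $j=1,2,\dots$ run Algorithm 5.3 with $R=R_{j-1}$ and $\varepsilon=R_j$. The first run starts at $x_0$, and every later run starts at the preceding output.

**Theorem 5.5.** *Let $X$ be a $d$-dimensional $p$-smooth space with constant $G$, and let $(C,T,x_0)$ be a problem with constant $k$. Let $x_0,x_1,\dots$ be all the points at which these runs evaluate $T$, in order. Then $(x_n)$ is a mean value process (3), and*
$$\|x_n-x^*\|\le\frac{900G}k\exp\Big(-\frac{k\,n}{7000\,q^2(d+1)^3}\Big)\qquad(n\ge0).$$

**Proof.** The first evaluation of a run is at its input $u$. Every later point of the run, and its output, is a convex combination of $u$ and earlier images. This gives (3).

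Let $M=1636\,q^2(d+1)^3/k$. By Lemma 5.4 and induction, every run has an admissible input, and run $j$ uses at most $M2^j\log A$ evaluations. If $x_n$ belongs to run $j$, then $n<M2^{j+1}\log A$. Therefore
$$\|x_n-x^*\|\le9R_{j-1}=9A\exp(-2^{j-1}\log A)\le9A\,e^{-n/(4M)}.\qquad□$$

**Remark 5.6.** For small $k$, the linear dependence of the exponent on $k$ cannot be improved. For $Tx=(1-k)x$ on $[0,1]$ with $x_0=1$, every process (3) has $x_n\ge(1-k)^n$.

**Remark 5.7.** The set $C$ may be unbounded if one knows numbers $R'$ and $M'$ such that $\|x_0-x^*\|\le R'$ and $\|x-Tx\|\le M'$ on $C\cap(x^*+9R'B)$. Rescale so that $18R'+2M'\le1$. Omit the runs with $R_j\ge R'$, and use $R=R'$ in the first remaining run. The first part of the proof of Lemma 5.4 does not use the diameter of $C$. It keeps all evaluation points and their images in a ball of diameter one about $x^*$, and the rest of the proof needs no more than this.

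**Corollary 5.8.** *Let $1<p<\infty$. In $\ell_p^d$, every problem is solved at a linear rate by an adaptive iteration of width $d$, even if all evaluations of $T$ are counted. If $1\le m\le(d-2)/3$, there is a problem on which no iteration of width $m$ converges linearly, even if only steps are counted.*

**Proof.** The space $\ell_p^d$ is $\min\{p,2\}$-smooth, so Theorem 5.5 applies. By Carathéodory's theorem with one prescribed vertex, each point formed in a run is a convex combination of $u$ and at most $d$ images from that run. A run is therefore one step of width $d$. The second statement is Theorem 4.3(b). □

## 6. Conclusions

For discontinuous strongly pseudocontractive maps of bounded convex sets, adapting the step sizes in (1) improves the worst-case error by at most an absolute factor, in every Banach space of dimension at least two. In $\ell_p^d$, with $1<p<\infty$ and $d\ge5$, intermediate points of Ishikawa or Noor type do not improve the order either. This gives a quantitative justification of the restriction to Mann iterations in [13]. In these spaces, linear convergence depends on the number of images that may be combined, and the threshold is proportional to the dimension.

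Two questions remain open. The exact threshold between $(d-2)/3$ and $d$ is not known. Also, the point in Lemma 5.2 comes from a degree argument, and we do not know whether suitable weights can be computed in time polynomial in $d$.
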